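# On the complex complementarity problem over nonpolyhedral cones

Claude

*Autonomous unpublished manuscript*

Given a closed convex cone $S\subset\mathbb C^p$ and a map $g$, the complex complementarity problem asks for a vector $z$ with

$$g(z)\in S^*,\qquad z\in S,\qquad \operatorname{Re} z^Hg(z)=0 .$$

Mond proved that feasibility implies solvability when $S$ is polyhedral and $g(z)=Mz+q$ with $M$ positive semi-definite.

We determine, by a condition on their tangent cones, all closed convex cones on which this holds for every complex positive semi-definite $M$ and every $q$. In real space only polyhedral cones qualify. In $\mathbb C^p$, for every $p\ge2$, some nonpolyhedral cones do.

On exactly the same cones, feasibility implies solvability for complex copositive plus matrices, and for maps that are holomorphic and monotone on an open convex set containing $S$.

## Introduction

Mond [9, Theorem 5] extended the existence theorems of Cottle [2] and McCallum [7] to polyhedral cones in complex space. In real space, Lemke [6] had already treated copositive plus matrices. Gowda and Seidman [3], in the work closest to ours, showed that in finite dimensions all feasible copositive plus problems over a closed convex cone are solvable if, and only if, the cone is polyhedral. Nonlinear maps were studied by Moré [10] and, in complex space, by Parida and Sahoo [11]. Megiddo [8] showed that a feasible monotone nonlinear problem can be unsolvable even on the orthant.

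These results suggest that neither polyhedrality nor linearity can be dropped from Mond's theorem. However, the counterexamples use real-linear or real polynomial maps. Here we show that both hypotheses can be weakened for complex-linear and holomorphic maps, and we find the exact condition on the cone (Theorem 4). The condition is restrictive: the cone can fail to be locally polyhedral only along rays that lie in a complex supporting hyperplane. Theorem 5 gives examples.

## Notation and statement of problem

We write $\langle x,y\rangle=\operatorname{Re}x^Hy$, so that $\langle ix,y\rangle=\operatorname{Im}x^Hy$. Orthogonality, subspaces and dimensions are real unless called complex. For a convex cone $C$, put
$$C^*=\{w:\langle z,w\rangle\ge0\text{ for all }z\in C\},\qquad \operatorname{lin}C=C\cap(-C).$$
We use the standard rules for polars, relative interiors (ri) and separation [12].

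PROBLEM (CCP). Find $z\in\mathbb C^p$ such that

$$z\in S,\quad g(z)\in S^*, \tag{1}$$
$$\langle z,g(z)\rangle=0. \tag{2}$$

A vector satisfying (1) is *feasible*. We call $g$ *admissible on $S$* if it belongs to one of two classes.

**(H)** $g$ is holomorphic on an open convex set $\Omega\supset S$, and $\langle z-z',g(z)-g(z')\rangle\ge0$ for $z,z'\in\Omega$.

**(C)** $g(z)=Mz+q$, where $M\in\mathbb C^{p\times p}$ is copositive plus on $S$. That is, $\langle z,Mz\rangle\ge0$ for $z\in S$, with equality only if $(M+M^H)z=0$.

If $M$ is positive semi-definite, meaning $\langle z,Mz\rangle\ge0$ for all $z$, then $Mz+q$ belongs to both classes.

For $0\ne v\in S$ put
$$D_v=S+\mathbb Rv,\qquad T_v=\operatorname{cl}D_v,\qquad K_v=S+\mathbb Cv,\qquad G_v=T_v^*=S^*\cap v^\perp .$$
Thus $T_v$ is the tangent cone at $v$, and $K_v^*=\{n\in S^*:n^Hv=0\}$. A vector of $T_v\setminus D_v$ is said to be *missing* at $v$. We omit the subscript $v$ when it is clear.

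DEFINITION. The point $v$ is *regular* if $T_v$ is polyhedral and either no vector is missing at $v$ or the following conditions hold.

**(R1)** $K_v=\{z:|\arg b^Hz|\le\alpha\}$ for some $b\neq0$ and $0\le\alpha\le\pi/2$, where the sector includes $0$.

**(R2)** $n^Hv=0$ whenever $a$ is missing and $n\in G_v\cap a^\perp$.

**(R3)** If $\alpha<\pi/2$, then $\operatorname{Im}\zeta\cdot\operatorname{Im}n^Ha\le0$ for all such $a,n$ and all $\zeta\in\mathbb C$ with $a+\zeta v\in S$.

For example, $v$ is regular if $D_v$ is polyhedral, or if $T_v=K_v$ is a half-space. Under (R1),
$$K_v^*=\{\nu b:|\arg\nu|\le\pi/2-\alpha\}.$$
Complex conjugation of $S$, $v$ and $g$ preserves all these notions.

We shall use two observations. First, if $e\in D_v$, then for all large real $r$,

$$e+rv\in S,\qquad D_{e+rv}=D_v+\mathbb Re. \tag{3}$$

Second,

$$\text{if } iv\notin D_v\text{ and }-iv\notin D_v,\text{ then }\operatorname{lin}K_v=\operatorname{lin}D_v+\mathbb R\,iv. \tag{4}$$

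Indeed, if $\pm y\in K_v$, then $y+s\,iv$ and $-y+s'iv$ lie in $D_v$ for some real $s,s'$. Adding them gives $s+s'=0$.

LEMMA 1 (compare Klee [5]). *If $C$ is a closed convex cone and $C+\mathbb Re$ is closed for all $e\in C$, then $C$ is polyhedral.*

Proof. Use induction on $\dim C-\dim\operatorname{lin}C$, and factor out $\operatorname{lin}C$. For $0\neq e\in C$, the cone $C+\mathbb Re$ inherits the hypothesis by (3), and so is polyhedral. It therefore coincides with $C$ near $e$, and the extreme rays of $C$ do not accumulate at $e$. By compactness they are finite in number. ∎

## A complex alternative theorem

THEOREM 1. *Let $g$ be of class* (H). *There are a complex subspace $N$, a complex-linear map $J:N\to\mathbb C^p$, and a holomorphic monotone extension of $g$ to $\Omega+N$ such that, for $\xi\in N$,*

$$g(z+\xi)=g(z)+J\xi,\qquad \xi^Hg(z)+(J\xi)^Hz\ \text{ is independent of } z, \tag{5}$$

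*and*

$$\langle z-z',g(z)-g(z')\rangle=0\quad\text{only if}\quad z-z'\in N. \tag{6}$$

Proof. For fixed $\xi$, the function $\operatorname{Re}\xi^Hg'(z)\xi$ is harmonic and non-negative on $\Omega$. It therefore vanishes everywhere or nowhere. Hence $N=\ker(g'(z)+g'(z)^H)$ does not depend on $z$.

For $\xi\in N$, the vector $g'(z)\xi=-g'(z)^H\xi$ is both holomorphic and antiholomorphic in $z$. So it is a constant, $J\xi$. Since $\Omega$ is convex, $g(z+\xi)=g(z)+J\xi$ defines an extension to $\Omega+N$, with derivative $g'(z)$ at $z+\xi$. The remaining assertions follow by integrating along segments. ∎

In class (C), (5) holds with $N=\ker(M+M^H)$ and $J=M$. In both classes, $g$ is admissible on every closed convex subcone of $S+N$.

The next proof is the usual regularization and recession argument of the real theory.

THEOREM 2. *Let $g$ be admissible on a closed convex cone $S$, and let $z_0$ be feasible. If* (CCP) *has no solution, then there is $v\in S\cap N$, with $n=Jv\in S^*$, such that*

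$$\langle v,g(z)\rangle+\langle n,z\rangle=0\quad\text{for all }z, \tag{7}$$

*and either $v\notin\operatorname{lin}S$ or $n\notin\operatorname{lin}S^*$.*

Proof. For $\varepsilon>0$ put $g_\varepsilon(z)=g(z)+\varepsilon z$. Let $X$ be the intersection of $S$ with a closed ball about $0$ of radius greater than $|g(0)|/\varepsilon$. A continuous map on a compact convex set has a solution to its variational inequality [4]. So some $z_\varepsilon\in X$ satisfies $\langle g_\varepsilon(z_\varepsilon),z-z_\varepsilon\rangle\ge0$ for all $z\in X$.

Taking $z=0$ gives $|z_\varepsilon|\le|g(0)|/\varepsilon$. Hence $z_\varepsilon$ solves (CCP) for $g_\varepsilon$. Since there is no solution for $g$, we have $|z_\varepsilon|\to\infty$ as $\varepsilon\to0$. Along a sequence, $z_\varepsilon/|z_\varepsilon|\to v\in S$.

In class (H), for $z\in S$,
$$\langle g(z),z-z_\varepsilon\rangle\ge\langle g(z_\varepsilon),z-z_\varepsilon\rangle\ge-\varepsilon\langle z_\varepsilon,z-z_\varepsilon\rangle\ge-\varepsilon|z|^2/4 .$$
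Thus $\langle v,g(z)\rangle\le0$ on $S$. It follows that $\langle v,g(z_0+v)-g(z_0)\rangle\le0$, so $v\in N$ by (6). By (5), the left side of (7) is a constant $\gamma=\langle v,g(0)\rangle\le0$. Also $\langle n,z\rangle\ge\gamma$ on $S$, so $n\in S^*$.

In class (C), $\langle z_\varepsilon,Mz_\varepsilon\rangle+\langle z_\varepsilon,q\rangle\le0$. This gives $\langle v,Mv\rangle=0$, hence $v\in N$, and $\gamma=\langle v,q\rangle\le0$. Also $n=\lim g_\varepsilon(z_\varepsilon)/|z_\varepsilon|\in S^*$.

In both classes, $\gamma=\langle v,g(z_0)\rangle+\langle n,z_0\rangle\ge0$, which proves (7).

Finally, suppose that $v\in\operatorname{lin}S$ and $n\in\operatorname{lin}S^*$. Then $\langle v,g_\varepsilon(z_\varepsilon)\rangle=0$, and $\langle v,g(z_\varepsilon)\rangle=0$ by (7). So $\langle v,z_\varepsilon\rangle=0$ for all $\varepsilon$, which is impossible. ∎

By (5) and (7),

$$\langle v,n\rangle=0,\qquad \langle n,z_0\rangle=0,\qquad g(z_0)\in G_v. \tag{8}$$

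Call $z$ a *reduced solution* if
$$z\in D_v\cap n^\perp,\qquad g(z)\in G_v+\mathbb Rn,\qquad \langle z,g(z)\rangle=0 .$$
In that case $z+rv$ solves (CCP) for all large $r$. This is a form of the facial reduction of Borwein and Wolkowicz [1].

## Complex test problems

Say that $S$ has *property Q* if (CCP) is solvable whenever it is feasible and $g(z)=Mz+q$ with $M\in\mathbb C^{p\times p}$ positive semi-definite. Lemma 2 tests this property with projectors, as in the real theory [3]. Lemma 3 uses non-hermitian matrices.

LEMMA 2. *Let $S$ have property Q. Let $L$ be a complex subspace, $w\in S^*$, and $L_0=L\cap w^\perp$. If $a\in\operatorname{cl}(S+L_0)$ and $\langle a,w\rangle=0$, then $a\in S+L_0$. In particular, $S+L$ is closed.*

Proof. Let $P$ be the orthogonal projector with kernel $L$, and put $g(z)=P(z-a)+w$ and $C=PS$.

There is a vector $c\in C^*\cap\operatorname{ri}C$. Otherwise some $y\neq0$ would be non-negative on $C$ and non-positive on $C^*$, giving $\langle y,y\rangle\le0$. Now $Pa+c\in\operatorname{ri}C$, so $Pa+c=Pz_0$ with $z_0\in S$. Then $g(z_0)=c+w\in S^*$, and the problem is feasible.

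Let $z$ be a solution. Since $g(z)\in S^*\cap L_0^\perp$, we have $\langle a,g(z)\rangle\ge0$. Hence
$$|P(z-a)|^2=\langle z-a,g(z)-w\rangle=-\langle z,w\rangle-\langle a,g(z)\rangle\le0 .$$
So $z-a\in L$ and $\langle z,w\rangle=0$. The last assertion is the case $w=0$.&nbsp;∎

LEMMA 3. *Let $S$ have property Q. Let $0\neq v\in S$, $n\in G_v$ and $a\in T_v\cap n^\perp$. Let $m\in(S\cap n^\perp)^*$ be orthogonal to $v$ and $a$. Suppose that for some $z\in S\cap n^\perp$, $w\in G_v$ and $\lambda>0$, the vectors $x=z-a$ and $y=w-m$ satisfy either*

(a) $\langle iv,y\rangle+\lambda\langle in,x\rangle=0$ *and* $\langle x,y\rangle>0$, *or*

(b) $(x,y)$ *is a complex multiple of* $(v,\lambda n)$.

*Then there is $\zeta\in\mathbb C$ with $a+\zeta v\in S$ and $m+\lambda\zeta n\in G_v\cap a^\perp$.*

Proof. We first construct a positive semi-definite $M$ with
$$\ker(M+M^H)=\mathbb Cv,\qquad Mv=\lambda n,\qquad Mx=y .$$
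In case (a), $v^Hy+\lambda n^Hx=0$. This would give $\langle x,y\rangle=0$ if $x\in\mathbb Cv$, so $v,x$ extend to a complex basis $v,x,f_3,\dots,f_p$. Prescribe $Mv$ and $Mx$ as above, and put
$$f_j^HMf_k=\delta_{jk},\qquad s^HMf_j=-\overline{f_j^HMs}\quad(s=v,x).$$
In this basis the form $M+M^H$ is $2\operatorname{diag}(0,\langle x,y\rangle,1,\dots,1)$. In case (b), make the same construction with $x$ omitted.

Put $g(z')=M(z'-a)+m$. Then $g(z)=w$, so the problem is feasible. Let $z'$ be a solution and $w'=g(z')$. Since $M^Hv=-\lambda n$,
$$\langle v,w'\rangle+\lambda\langle n,z'\rangle=0 .$$
Both terms are non-negative, so $w'\in G_v$ and $z'\in S\cap n^\perp$. Therefore
$$\langle z'-a,M(z'-a)\rangle=-\langle a,w'\rangle-\langle z',m\rangle$$
is a sum of two non-positive terms. Hence $z'-a=\zeta v$ for some $\zeta$, and $\langle a,w'\rangle=0$. ∎

LEMMA 4. *Let $C$ be a closed convex cone that is not a subspace. Suppose that every complex line through $0$ that meets $C\setminus\{0\}$ also meets $\operatorname{ri}C$. Then $C$ lies in a complex line.*

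Proof. Let $X$ be the real span of $C$, and let $Y=X\cap iX$. If $x\ne0$ is a relative boundary point of $C$, then $\zeta x\in\operatorname{ri}C$ for some $\zeta$. This $\zeta$ is not real, because $x\notin\operatorname{ri}C$ and $0\notin\operatorname{ri}C$. So the relative boundary lies in $Y$.

Suppose that $Y\neq X$. Each component of $X\setminus Y$ lies inside $C$ or outside it. Hence $C$ is a half-space of $X$ bounded by $Y$. Complex lines in $Y$ miss $\operatorname{ri}C$, so $Y=\{0\}$ and $C$ is a ray.

Suppose that $Y=X$. The lines meeting $C\setminus\{0\}$ form an open and closed subset of the projective space of $X$. So every complex line in $X$ meets $\operatorname{ri}C$. Choose $z$ with $\langle z,\cdot\rangle>0$ on $\operatorname{ri}C$. Then $\{x\in X:z^Hx=0\}$ contains no complex line, so $X$ has complex dimension one. ∎

## Solvability of the complex complementarity problem

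We begin with polyhedral cones. For class (C) this case is known [3], [6].

THEOREM 3. *If $S$ is polyhedral and $g$ is admissible on $S$, then* (CCP) *is solvable whenever it is feasible.*

Proof. Take a counterexample with $\dim S-\dim\operatorname{lin}S$ least, and take $v,n$ from Theorem 2. This quantity is smaller for the polyhedral cone $S'=D_v\cap n^\perp$, whose polar is $G_v+\mathbb Rn$. By (8), the problem on $S'$ is feasible, and hence solvable. Its solution is a reduced solution, a contradiction. ∎

In the main theorem we assume that $S$ spans $\mathbb C^p$ over $\mathbb C$. This loses nothing, since (CCP) is unchanged if $g$ is restricted to the complex span of $S$ and projected onto it.

THEOREM 4. *For a closed convex cone $S$ whose complex span is $\mathbb C^p$, the following are equivalent.*

(i) *Every non-zero point of $S$ is regular.*

(ii) *Every feasible* (CCP) *on $S$ with $g$ of class* (H) *is solvable.*

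(iii) *Every feasible* (CCP) *on $S$ with $g$ of class* (C) *is solvable.*

(iv) *Every feasible* (CCP) *on $S$ with $g(z)=Mz+q$ and $M\in\mathbb C^{p\times p}$ positive semi-definite is solvable.*

Each of (ii) and (iii) contains (iv).

**Proof that (i) implies (ii) and (iii).** Let $z_0$ be feasible and $w_0=g(z_0)$. Suppose that there is no solution, and take $v,n$ from Theorem 2. It is enough to find a reduced solution.

If $T=D$, then $T\subset S+N$. Otherwise $K$ is closed by (R1), and $T\subset K\subset S+N$. So $g$ is admissible on $T$. By (8) and Theorem 3, the problem on $T$ has a solution $a$. Put $w=g(a)\in G$. Then $\langle a,w\rangle=0$, and $\langle n,a\rangle=0$ by (7). If $a\in D$, it is a reduced solution. So assume that $a$ is missing.

We may now assume that $g$ is of class (H). Indeed, in class (C), $\langle z,Mz\rangle\ge0$ on $K$. Every $z$ with $b^Hz\ne0$ has a non-zero complex multiple in $K$, so $M$ is positive semi-definite.

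By (R2), $n,w\in K^*\subset\mathbb Cb$. After conjugating if necessary,
$$a-t\,iv\in D\quad\text{for some }t>0 .$$
Consequently $iv\notin D$.

We claim that $iv\in T$. Otherwise the ray $a+\mathbb R_+iv$ has a last point $a'$ in $T$. Since $T$ is polyhedral, some vector of $G\cap a'^\perp$ is not orthogonal to $iv$. Then $a'\in D$ by (R2), and $a\in D$ by convexity, a contradiction.

There are now two possibilities.

* **(A)** $-iv\in D$. Then $G\perp iv$, so $G=K^*$ and $T=K$.
* **(B)** $-iv\notin D$. Then (4) applies. It shows that $D\cap\operatorname{lin}K=\operatorname{lin}D$, which is orthogonal to $G$.

Since $v^Hw=0$, taking imaginary parts in (5) gives

$$\langle iv,w_0\rangle+\langle in,z_0\rangle=\langle in,a\rangle,\qquad\text{where }\langle iv,w_0\rangle\ge0. \tag{9}$$

*Case 1: $n=0$.* Then $g(a-t\,iv)=w$, and $a-t\,iv$ is a reduced solution.

*Case 2: $n\ne0$ and $\alpha=\pi/2$.* Here $K^*=\mathbb R_+n$ and $z_0\in n^\perp=\operatorname{lin}K$. Under (A), $w_0\in\mathbb R_+n$. Under (B), $z_0\perp G$. Either way $z_0$ is a solution.

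*Case 3: $n\neq0$, $\alpha<\pi/2$ and $n^Ha=0$.* The cone $K^*$ has interior in $\mathbb Cn$, so $K^*+\mathbb Rn$ contains $in$ or $-in$.

If it contains $-in$, then $g(a-t\,iv)=w-t\,in\in K^*+\mathbb Rn$. As $a-t\,iv\perp\mathbb Cn$, this point is a reduced solution.

If it contains $in$, then $\langle in,z_0\rangle\ge0$, so both terms on the left of (9) vanish. Thus $w_0\in K^*\subset\mathbb Cn$ and $n^Hz_0=0$, and $z_0$ is a solution.

*Case 4: $\alpha<\pi/2$ and $n^Ha\neq0$.* By (R3), $\rho=\langle in,a\rangle>0$. Since $\langle\zeta n,a\rangle=\rho\operatorname{Im}\zeta$,
$$w\in\mathbb Rn,\qquad K^*\subset\{\zeta n:\operatorname{Im}\zeta\ge0\}.$$
The sector in (R1) is pointed, so $z_0=\tau a+h$ with $\tau\ge0$ and $h\in\operatorname{lin}K=\ker n^H$. By (9),
$$\langle iv,w_0\rangle=(1-\tau)\rho\ge0 .$$

Under (A), $\tau=1$ and $w_0=\zeta n$ with $\operatorname{Im}\zeta\ge0$. The point $z=z_0-\zeta v$ lies in $T$ and satisfies $g(z)=0$ and $n^Hz=i\rho$. If $z$ were missing, (R3) would force $\zeta$ to be real, and then $z\in D$. So $z$ is a reduced solution.

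Under (B), if $\tau=0$, then $z_0\perp G$ and $z_0$ is a solution. Let $\tau>0$, and write $h=y-s\,iv$ with $y\in\operatorname{lin}D$. Both $\tau a-s\,iv$ and $\tau(a-t\,iv)$ lie in $D$, while $\tau a$ does not. So $s>0$. Monotonicity gives
$$0\le\langle z_0-a,w_0-w\rangle=-(1-\tau)\big(\langle a,w_0\rangle+s\rho\big).$$
Hence $\tau=1$, and $w_0=\zeta n$ with $\operatorname{Im}\zeta\ge0$. By (6), $y-s\,iv\in N$. So $y\in N$ and $Jy=w_0-w+s\,in$. With $\theta=\operatorname{Im}\zeta/(\operatorname{Im}\zeta+s)$, we get
$$g(z_0-\theta y)=w_0-\theta Jy\in\mathbb Rn .$$
Thus $z_0-\theta y$ is a reduced solution. ∎

**Proof that (iv) implies (i).** Fix $0\ne v\in S$.

*Step 1: $K$ is closed and (R2) holds.* Apply Lemma 2 with $L=\mathbb Cv$. It shows that $K$ is closed. If $a\in T$, $n\in G\cap a^\perp$ and $n^Hv\ne0$, then $L\cap n^\perp=\mathbb Rv$, and the lemma gives $a\in D$.

In Steps 2–4 we suppose that some vector $a$ is missing at $v$. We have $a\in T\subset K$. After conjugating, scaling $a$ and adding a real multiple of $v$, we may assume that
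$$a=u+iv,\qquad u\in S .$$
Then $iv\notin D$. By convexity, $\operatorname{Im}\zeta<0$ whenever $a+\zeta v\in S$.

Put $B=G\cap a^\perp$, which equals $K^*\cap u^\perp$ by (R2). Since $a\notin\operatorname{ri}T$, some vector of $B$ does not vanish on $T$. So neither $B$ nor $K^*$ is a subspace.

Call $n\in B\setminus\{0\}$ *terminal* if $\zeta n\in B$ implies $\operatorname{Im}\zeta\ge0$. By the spanning assumption, $B$ contains no complex line. So each complex line through $0$ meeting $B\setminus\{0\}$ contains a terminal vector.

Lemma 3 with $m=0$ shows the following. For terminal $n$, there are no $z\in S\cap n^\perp$, $w\in G$ and $\lambda>0$ such that

$$\langle iv,w\rangle+\lambda\langle in,z-a\rangle=0,\qquad\langle z-a,w\rangle>0. \tag{10}$$

*Step 2: (R1) holds.* We first show that, for terminal $n$,

$$z\in K,\ \ n^Hz=n^Hu\quad\Longrightarrow\quad z-u\in\operatorname{lin}K. \tag{11}$$

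After adding a complex multiple of $v$, we may take $z\in S$. Every $w\in K^*$ satisfies the equation in (10), so $\langle z-u,w\rangle\le0$. Thus $u-z\in K$. Applying this conclusion to $u+(u-z)$ in place of $z$ gives $z-u\in K$.

Suppose that $u\in\operatorname{lin}K$, so that $B=K^*$. By (11), $K\cap\ker n^H\subset\operatorname{lin}K$ for terminal $n$, and hence for every non-zero $n\in K^*$. If $\mathbb Cn$ missed $\operatorname{ri}K^*$, separation [12, Theorem 11.2] would give $z\in K\setminus\operatorname{lin}K$ with $n^Hz=0$. So Lemma 4 applies, and $K^*$ lies in a complex line.

Suppose instead that $u\notin\operatorname{lin}K$. By (11) with $z=0$, we have $n^Hu\ne0$ for terminal $n$, and hence for all non-zero $n\in B$. Every such $n$ is then terminal. Applying (11) to a positive multiple of $z+ru$, with $r$ large, gives
$$K\cap n^\perp\subset\mathbb Ru+\operatorname{lin}K .$$
Now use Lemma 2 with $L=\mathbb Cv+\mathbb Cu$ and $w=n$, so that $L_0=\mathbb Cv+\mathbb Ru$. Since $B^*=\operatorname{cl}(K+\mathbb Ru)$, we obtain
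$$B^*\cap n^\perp\subset\mathbb Ru+\operatorname{lin}K\subset\operatorname{lin}B^* .$$
Thus every non-zero $n\in B$ lies in $\operatorname{ri}B$. It follows that $B$ is a ray $\mathbb R_+n$, and that $n^\perp=\mathbb Ru+\operatorname{lin}K$.

If $n^H$ did not vanish on $\operatorname{lin}K$, some $z\in\operatorname{lin}K$ would have $n^Hz=n^Hu$, contrary to (11). So $\operatorname{lin}K=\ker n^H$, and again $K^*$ lies in a complex line.

Since $K$ is closed and is not a subspace, (R1) follows in both cases.

*Step 3: (R3) holds.* Let $\alpha<\pi/2$, and suppose that $\operatorname{Im}n^Ha<0$ for some $n\in B$. Then $K^*\subset\{\zeta n:\operatorname{Im}\zeta\le0\}$. As $K^*$ has interior in $\mathbb Cn$, it contains $w=(r-i)n$ for large $r$.

Lemma 3(b) applies with $z=u+rv$, $m=0$ and $\lambda=1$. It gives $\zeta$ with $a+\zeta v\in S$ and $\langle\zeta n,a\rangle=0$. The first relation gives $\operatorname{Im}\zeta<0$ and the second gives $\operatorname{Im}\zeta=0$, a contradiction.

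*Step 4: $iv\in T$, and $T$ is polyhedral.* Take a terminal $n$. Then
$$K^*\subset\{\zeta n:\operatorname{Im}\zeta\ge0\}.$$
If $n^Ha=0$, this holds because $B=K^*$. If $\alpha=\pi/2$, it holds because $K^*=\mathbb R_+n$. Otherwise it follows from Step 3.

Consequently there is $y\in S$ with $n^Hy=i$. If some $w\in G$ had $\langle iv,w\rangle<0$, then $z=u+y$ and $\lambda=-\langle iv,w\rangle$ would satisfy (10). So $iv\in T$.

If $-iv\in D$, then $T=K$, which is polyhedral. Otherwise (4) and (R1) show that $\operatorname{lin}T$ has codimension at most three. Suppose that $T$ is not polyhedral. Then $iv\notin\operatorname{lin}T$, and $T/\operatorname{lin}T$ is the cone over a plane convex body with infinitely many extreme points.

Choose an extreme ray $\mathbb R_+e$ of this cone that is a limit of other extreme rays from one side. Let $a'$ be the tangent direction at $e$ on that side, and let $n\in G$ now define the tangent plane on that side. Then
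$$\langle n,e\rangle=\langle n,a'\rangle=0,\qquad a'\in\operatorname{cl}(T+\mathbb Re)\setminus(T+\mathbb Re).$$

Suppose that $n^Hv\neq0$. Then $e\in D$ by (R2). By (3), $a'$ is missing at $e+rv$ for all large $r$. Step 1 at these points gives $n^H(e+rv)=0$, whence $n^Hv=0$, a contradiction.

So $n^Hv=0$. Since $T+\mathbb R\,iv=K$ is closed, $e$ and $iv$ are independent modulo $\operatorname{lin}T$. Hence $T\cap n^\perp$ is a facet, lying on the other side of $e$. The two one-sided tangent planes at $e$ therefore coincide, and
$$G\cap e^\perp=\mathbb R_+n .$$

Choose $m$ orthogonal to $e$ and to $\operatorname{lin}T$, with $\langle iv,m\rangle=1$. It is non-negative on $T\cap n^\perp$. Choose $w_1\in G$ with $\langle iv,w_1\rangle=1$; necessarily $\langle e,w_1\rangle>0$. Choose $\eta\in\mathbb C$ with $e+\eta v\in S$. Put
$$z=2(e+\eta v),\qquad \kappa=1-\lambda\langle in,e\rangle,\qquad w=\kappa w_1 .$$
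For small $\lambda>0$, we have $w\in G$ and
$$\langle iv,w-m\rangle+\lambda\langle in,z-e\rangle=0,$$
$$\langle z-e,w-m\rangle=\kappa\langle e,w_1\rangle+2(\kappa-1)\operatorname{Im}\eta>0 .$$
Lemma 3(a), with $e$ in place of $a$, gives $m+\lambda\zeta n\in\mathbb R_+n$ for some $\zeta$. This contradicts $\langle iv,m\rangle=1$. So $T$ is polyhedral.

*Step 5: if $D_v$ is closed, it is polyhedral.* Suppose not. By Lemma 1 and (3), there is $u\in S$ such that $D_u$ is not closed, $D_u\supset D_v$, and $D_{u+rv}=D_u$ for all $r\ge0$.

Apply Steps 1–4 at $u$. After conjugating if necessary, $iu$ is missing at $u$, and hence at each $u+rv$. Since $G_u\cap(iu)^\perp=K_u^*$, Step 1 gives
$$n^Hu=n^Hv=0\quad\text{for all }n\in K_u^* .$$

Fix $n\in\operatorname{ri}K_u^*$ and put $C=D_u\cap n^\perp$. Then $C+\mathbb R\,iu=K_u\cap n^\perp$ is a subspace, so $s\,iu\in\operatorname{ri}C$ for some real $s$. If $iu\in\operatorname{cl}C$, adding a large multiple of $iu$ would give $iu\in C\subset D_u$. Hence $iu\notin\operatorname{cl}C$, and there is
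$$m\in C^*\quad\text{with}\quad\langle iu,m\rangle<0 .$$
This $m$ is orthogonal to $u$ and $v$, and is non-negative on $S\cap n^\perp$.

We claim that some $w\in G_v$ satisfies

$$\langle u,w\rangle>0,\qquad\langle iv,w\rangle=\langle iv,m\rangle. \tag{12}$$

Suppose that $\langle iv,m\rangle\ne0$. As $D_v$ is closed, $m\in(D_v\cap n^\perp)^*=\operatorname{cl}(G_v+\mathbb Rn)$. So some $w_1\in G_v$ makes $\langle iv,w_1\rangle$ of the same sign as $\langle iv,m\rangle$. Also $G_v\ne G_u$, since otherwise $T_u=D_v\subset D_u$. So some $w_2\in G_v$ has $\langle u,w_2\rangle>0$. For small $\varepsilon>0$, a positive multiple of $w_1+\varepsilon w_2$ satisfies (12).

Suppose that $\langle iv,m\rangle=0$. Then $m$ is non-negative on $K_v\cap n^\perp$, so $iu\notin K_v$. Choose $w\in K_v^*$ with $\langle iu,w\rangle<0$. Since $iu\in T_u$, we have $w\notin G_u$, and (12) holds.

By (12), Lemma 3(a) applies at $v$ with $a=u$, $z=2u$ and $\lambda=1$. It gives $m+\zeta n\in G_u$ for some $\zeta$. But $iu\in T_u$ and $\langle iu,m+\zeta n\rangle=\langle iu,m\rangle<0$. This contradiction completes the proof. ∎

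## Special cases

Every non-zero point of a polyhedral cone is regular. So Theorem 4 contains Theorem 5 of Mond [9], and with it the corresponding theorems of McCallum [7] and Cottle [2]. The next result shows that the class of cones is strictly larger.

For $p\ge2$ and $z\in\mathbb C^p$, write
$$t=\operatorname{Re}z_1,\quad x=\operatorname{Im}z_1,\quad s=\operatorname{Re}z_p,\quad \rho=|\operatorname{Im}z_p|+\sum_{1<j<p}\big(|\operatorname{Re}z_j|+|\operatorname{Im}z_j|\big).$$

THEOREM 5. *For $p\ge2$ and $0\le\alpha\le\pi/2$, the closed convex cone*
$$S=\{z:\ t\ge0,\ \ |\arg z_p|\le\alpha,\ \ k^3s+k^2x+t\ge k\rho\ \text{ for }k=1,2,\dots\}$$
*is not polyhedral, and satisfies the four conditions of Theorem 4.*

Proof. Each constraint defines a polyhedral cone. Near a point of $S$ with $s>0$ or $x>0$, all the constraints with large $k$ follow from $s\ge0$. So $D_z$ is polyhedral at such a point $z$. At any other point of $S$ we have $s=x=\rho=0$. It therefore remains to consider $v=(1,0,\dots,0)$.

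Let $|\arg z_p|\le\alpha$. If $s>0$ or $x>0$, then $k^3s+k^2x-k\rho$ is bounded below in $k$, so $z\in D_v$. Hence
$$T_v=K_v=\{z:|\arg z_p|\le\alpha\}.$$
This gives the spanning assumption, (R1) and (R2). If $\alpha<\pi/2$, every missing vector has $z_p=0$, so (R3) holds. Thus $v$ is regular.

Finally, $-iv$ is missing at $v$, so $S$ is not polyhedral. ∎

If $S\subset\mathbb R^p$, the problem for $M,q$ is the real problem for $\operatorname{Re}M,\operatorname{Re}q$. Under (iv), Step 4 shows that a missing vector would force $iv$ or $-iv$ into $T_v\subset\mathbb R^p$. So nothing is missing, and $S$ is polyhedral by Lemma 1. This recovers the converse of Gowda and Seidman [3].

Class (H) contains, for example, the maps
$$g(z)=Mz+q+\sum_{j=1}^{l} c_j\log(1+c_j^Hz),$$
with $M$ positive semi-definite and $c_j\in S^*$. Two examples show that its hypotheses are needed even for polyhedral cones.

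First, holomorphy cannot be replaced by real analyticity. The following variant of Megiddo's example [8] is monotone on the open half-plane $x_2>-1$:
$$g(x)=\big(2(x_1-1)(x_2+1)+1,\ -(x_1-1)^2\big).$$
Its feasible points in $\mathbb R^2_+$ are those with $x_1=1$, and $\langle x,g(x)\rangle=1$ at each of them.

Second, monotonicity on $S$ alone is not enough. Let $S=S^*\subset\mathbb C^2$ be the product of two closed first quadrants, and let
$$g(z)=\big(i\,[z_2-1-(z_1+1)^{-1}],\ 1+iz_1\big).$$
This map is holomorphic near $S$. The hermitian part of $g'(z)$ is $\operatorname{diag}(-\operatorname{Im}[(z_1+1)^{-2}],\,0)$, so $g$ is monotone on $S$. The point $(0,2)$ is feasible. At any feasible point, $\operatorname{Re}g_1\ge0$ forces $z$ to be real, and $\operatorname{Im}g_1\ge0$ forces $z_2>1$. Hence $\langle z,g(z)\rangle=z_2>1$, and there is no solution.

## References

[1] J.M. Borwein and H. Wolkowicz, "Facial reduction for a cone-convex programming problem", *J. Austral. Math. Soc. Ser. A* 30 (1981), 369–380.

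[2] R.W. Cottle, "Note on a fundamental theorem in quadratic programming", *J. Soc. Indust. Appl. Math.* 12 (1964), 663–665.

[3] M.S. Gowda and T.I. Seidman, "Generalized linear complementarity problems", *Math. Programming* 46 (1990), 329–340.

[4] P. Hartman and G. Stampacchia, "On some non-linear elliptic differential-functional equations", *Acta Math.* 115 (1966), 271–310.

[5] V. Klee, "Some characterizations of convex polyhedra", *Acta Math.* 102 (1959), 79–107.

[6] C.E. Lemke, "Bimatrix equilibrium points and mathematical programming", *Management Sci.* 11 (1965), 681–689.

[7] C.J. McCallum, Jr, "Existence theory for the complex linear complementarity problem", *J. Math. Anal. Appl.* 40 (1972), 738–762.

[8] N. Megiddo, "A monotone complementarity problem with feasible solutions but no complementary solutions", *Math. Programming* 12 (1977), 131–132.

[9] B. Mond, "On the complex complementarity problem", *Bull. Austral. Math. Soc.* 9 (1973), 249–257.

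[10] J.J. Moré, "Classes of functions and feasibility conditions in nonlinear complementarity problems", *Math. Programming* 6 (1974), 327–338.

[11] J. Parida and B. Sahoo, "On the complex nonlinear complementary problem", *Bull. Austral. Math. Soc.* 14 (1976), 129–136.

[12] R.T. Rockafellar, *Convex analysis* (Princeton University Press, Princeton, 1970).
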